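\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumerate,geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\LL}{{\mathscr L}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Geo}{Geo}
\DeclareMathOperator{\GeoOpt}{GeoOpt}

\begin{document}

\title[Remainders of Kantorovich potentials]
{Logarithmic remainders of Kantorovich potentials along geodesics in doubling spaces}
\author{Claude}
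\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the remainder in the first order expansion of a Kantorovich potential, for the quadratic cost, at the starting point of a transport geodesic. In a compact geodesic space with a doubling measure of exponent $Q\ge2$ we bound it by $Ct|\log t|^{-1/(Q-1)}$ in $L^p$, $p<\infty$, and almost everywhere up to a triple-logarithmic factor. For integer $Q$ we construct Ahlfors regular spaces showing that this power of the logarithm is optimal. For an arbitrary finite measure on a bounded geodesic space, we show that the remainder is almost everywhere $o(t)$ if the interpolating densities are uniformly bounded, and that an entropy bound does not suffice.
\end{abstract}

\maketitle

\section{Introduction}

By the theorems of Brenier \cite{B} and McCann \cite{M}, in Euclidean space and on compact Riemannian manifolds the optimal transport of an absolutely continuous measure, for the quadratic cost, follows the geodesics with initial velocity $-\nabla\varphi$, where $\varphi$ is a Kantorovich potential. In a metric measure space $(X,d,m)$ there may be no initial velocity, but one can still ask how $\varphi$ varies along a geodesic $\gamma\colon[0,1]\to X$ used by an optimal geodesic plan $\pi$. Let us write
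\begin{equation}\label{eq:R}
 \varphi(\gamma_t)=\varphi(\gamma_0)-\Bigl(t-\frac{t^2}2\Bigr)d^2(\gamma_0,\gamma_1)-R_t(\gamma).
\end{equation}
The remainder $R_t(\gamma)$ is nonnegative, and $\varphi$ has the expected derivative along $\gamma$ at $t=0$ exactly when $R_t(\gamma)=o(t)$. On a compact Riemannian manifold $\varphi$ has a Hessian almost everywhere \cite{CMS}, so that $R_t(\gamma)=O(t^2)$ for $\pi$-a.e.\ $\gamma$.

In metric measure spaces, Ambrosio, Gigli and Savar\'e \cite[Section~10]{AGS} proved that the difference quotients converge in $L^2(\pi)$, under bounds on the densities of the interpolating measures $\mu_t$. In bounded spaces of finite measure an entropy bound is enough. Ambrosio and Rajala \cite[Theorem~4.5]{AR} obtained the pointwise statement
\begin{equation}\label{eq:AR}
 R_t(\gamma)=o(t)\qquad\text{for $\pi$-a.e.\ $\gamma$}
\end{equation}
when $X$ is bounded, $m$ is doubling, and the plan satisfies three further conditions, recalled in Definition~\ref{def:regular}. For the interpolated potentials at interior times there is a pointwise theory which requires no doubling, see Cavalletti \cite[Section~4]{C} and Cavalletti and Milman \cite[Section~3]{CM}. At the initial time two questions remain, and we are not aware of earlier answers to them: how far the $o(t)$ in \eqref{eq:AR} can be improved, and whether doubling is needed.

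The answer to the first question depends on the dimension. Suppose that $X$ is compact and geodesic and that $m$ is doubling with exponent $Q\ge2$. In Theorem~\ref{thm:upper} we show that, if $\mu_0$ has bounded density, then
\begin{equation}\label{eq:rate}
 \|R_t\|_{L^p(\pi)}\le\frac{C\,t}{|\log t|^{1/(Q-1)}}\qquad\text{for }1\le p<\infty,\quad 0<t\le\frac12 .
\end{equation}
If only $\mu_0\ll m$, the same rate holds $\pi$-almost everywhere, up to a power of $\log\log|\log t|$. Nothing is assumed about the other measures $\mu_t$.

Our main result, Theorem~\ref{thm:lower}, is the matching lower bound. For every integer $Q\ge2$ and every nondecreasing $\omega>0$ with
\begin{equation}\label{eq:test}
 \int_0^1\omega(t)^{Q-1}\,\frac{dt}t<\infty
\end{equation}
we construct an Ahlfors $Q$-regular compact geodesic space and a plan, satisfying all the assumptions of \cite[Theorem~4.5]{AR}, such that
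\[
 R_t(\gamma)\ge c\,t\,\omega(t)\qquad\text{for all }t\in(0,1]
\]
on a set of geodesics of positive measure. No such example exists if the integral diverges. The construction also shows that, for integer $Q$, the rate in \eqref{eq:rate} cannot be improved by any factor tending to zero. We do not know whether the triple logarithm in the pointwise upper bound is needed.

The exponent has the following origin. If one transport geodesic is longer than its neighbours by $\delta$, then all points in a cone of aperture about $\delta$ around it are transported nearly as far. This cone fills a fraction at least about $\delta^{Q-1}$ of a ball, so a typical point cannot stay close to such cones, without lying in one, on many more than $\delta^{-(Q-1)}$ scales. The examples are obtained by attaching to a cube a dyadic network of horns which play the role of the cones. Condition \eqref{eq:test} makes their total mass finite.

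As for the second question, Theorem~\ref{thm:compression} shows that \eqref{eq:AR} holds for any finite measure on a bounded geodesic space if the densities of $\mu_t$ are uniformly bounded for small $t$. It follows that \eqref{eq:AR} holds in bounded $RCD(K,\infty)$ spaces for absolutely continuous marginals. Example~\ref{ex:square} shows that the uniform bound cannot be replaced by a bound on the entropy or on any other Orlicz integral. In particular, doubling cannot simply be dropped from the theorem of Ambrosio and Rajala.

\section{Kantorovich potentials}

Throughout, $(X,d)$ is a complete separable geodesic space with $0<L:=\diam X<\infty$, and $m$ is a Borel probability measure on $X$. Balls are closed. We say that $m$ is \emph{doubling with exponent $Q$} if, for some constant $C_0$,
\begin{equation}\label{eq:doubling}
 m(B(x,r))\ge C_0^{-1}\Bigl(\frac r{r'}\Bigr)^Qm(B(x,r'))\qquad\text{for all }x\in X,\ 0<r\le r'.
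\end{equation}
Every doubling measure satisfies this for large $Q$, and $X$ is then compact. We call $m$ \emph{Ahlfors $Q$-regular with constant $C$} if $C^{-1}r^Q\le m(B(x,r))\le Cr^Q$ for all $x$ and $0<r\le L$. This implies \eqref{eq:doubling} with $C_0=C^2$.

Our notation for optimal transport is that of \cite{AR}, and we refer to \cite{V} for background. Thus $\Geo(X)$ is the space of constant speed minimizing geodesics on $[0,1]$, $e_t(\gamma)=\gamma_t$, and $\GeoOpt(\mu,\nu)$ consists of the probability measures $\pi$ on $\Geo(X)$ for which $(e_0,e_1)_\#\pi$ is an optimal coupling of $\mu$ and $\nu$ for the cost $d^2/2$. We put $\mu_t=(e_t)_\#\pi$.

For a bounded function $\varphi$ let $\varphi^c(y)=\inf_x\{\frac12d^2(x,y)-\varphi(x)\}$. The function $\varphi$ is \emph{$c$-concave} if $\varphi=\varphi^{cc}$, and it is then $L$-Lipschitz. We write $y\in\partial^c\varphi(x)$ if $\varphi(x)+\varphi^c(y)=\frac12d^2(x,y)$, that is, if
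\begin{equation}\label{eq:super}
 \varphi(z)-\varphi(x)\le\tfrac12d^2(z,y)-\tfrac12d^2(x,y)\qquad\text{for all }z\in X.
\end{equation}
A \emph{$\varphi$-geodesic} is a $\gamma\in\Geo(X)$ with $\gamma_1\in\partial^c\varphi(\gamma_0)$. For such a geodesic the remainder defined by \eqref{eq:R} is
\begin{equation}\label{eq:gap}
 R_t(\gamma)=\tfrac12d^2(\gamma_t,\gamma_1)-\varphi(\gamma_t)-\varphi^c(\gamma_1)\ge0 .
\end{equation}
A $c$-concave $\varphi$ is a \emph{Kantorovich potential} for a probability measure $\pi$ on $\Geo(X)$ if $\pi$ is concentrated on $\varphi$-geodesics. By duality $\pi$ is then optimal, and $\varphi$ is a potential for every optimal plan with the same marginals.

The ascending slope and its geodesic version from \cite{AR} are
\[
 |\nabla^+\varphi|(x)=\limsup_{z\to x}\frac{[\varphi(z)-\varphi(x)]^+}{d(z,x)},\qquad
 |\nabla_g^+\varphi|(x)=\sup_\sigma\liminf_{s\downarrow0}\frac{[\varphi(\sigma_s)-\varphi(x)]^+}{d(\sigma_s,x)},
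\]
where $\sigma$ ranges over the nonconstant geodesics issuing from $x$. By \eqref{eq:super},
\begin{equation}\label{eq:slopes}
 |\nabla_g^+\varphi|(x)\le|\nabla^+\varphi|(x)\le d(x,y)\qquad\text{if }y\in\partial^c\varphi(x).
\end{equation}

\begin{definition}\label{def:regular}
Let $\varphi$ be a Kantorovich potential for $\pi$. We call the pair $(\pi,\varphi)$ \emph{admissible} if $\mu_0=\rho m$ with $\rho>0$ $m$-a.e., $\mu_t\ll m$ for all small $t$, and $|\nabla_g^+\varphi|(\gamma_0)=d(\gamma_0,\gamma_1)$ for $\pi$-a.e.\ $\gamma$.
\end{definition}

In these terms, \cite[Theorem~4.5]{AR} says that \eqref{eq:AR} holds for admissible pairs when $m$ is doubling. The potentials in both of our examples come from the next proposition.

\begin{proposition}\label{prop:potential}
Let $f\colon X\to\R$ be Lipschitz and let $\varphi=\frac18(f^+)^2$. Suppose that $z,y\in X$, $\ell\in[1,2]$ and an $\ell$-Lipschitz function $\tilde f\ge f$ satisfy
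\[
 \tilde f(z)=f(z),\qquad d(z,y)=\tfrac14\ell f^+(z),\qquad\tilde f(y)=f(z)-\ell\,d(z,y).
\]
Then $y\in\partial^c\varphi(z)$. If such $y,\ell,\tilde f$ exist for a dense set of points $z$, then $\varphi$ is $c$-concave.
\end{proposition}

\begin{proof}
Take $z'\in X$ and put $D=d(z,y)$ and $e=d(z',y)-D$. Then $f(z')\le\tilde f(y)+\ell\,d(z',y)=f(z)+\ell e$, and hence
\[
 \varphi(z')\le\tfrac18\bigl(f^+(z)+\ell e\bigr)^2\le\varphi(z)+De+\tfrac12e^2=\varphi(z)+\tfrac12d^2(z',y)-\tfrac12D^2 .
\]
This is \eqref{eq:super}. The last assertion holds because the continuous functions $\varphi$ and $\varphi^{cc}$ agree wherever $\partial^c\varphi$ is nonempty.
\end{proof}

We also record a computation for this $\varphi$. If $f(\gamma_0)=h>0$, $d(\gamma_0,\gamma_1)=h/4$ and $f(\gamma_t)=h-th/4-u$ with $0\le u\le h/4$, then \eqref{eq:R} gives
\begin{equation}\label{eq:computation}
 R_t(\gamma)=\frac{3t^2h^2}{128}+\frac u8\Bigl(2h-\frac{th}2-u\Bigr)\ge\frac{uh}8 .
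\end{equation}

\section{Upper bounds in doubling spaces}

In this section $m$ satisfies \eqref{eq:doubling} with $Q\ge2$, we write $q=Q-1\ge1$, and $\varphi$ is any $c$-concave function. The letters $c,C$ denote positive constants depending only on $Q$ and $C_0$. Dividing $d$ by $L$ and $\varphi$ by $L^2$, we assume that $L=1$, except in the statement of Theorem~\ref{thm:upper}.

Since $X$ is compact, $\partial^c\varphi$ has nonempty values and compact graph. Let $D^+(x)$ and $D^-(x)$ be the largest and the smallest distance from $x$ to a point of $\partial^c\varphi(x)$. These functions are upper and lower semicontinuous, respectively. Put
\[
 M(x,r)=\max_{B(x,r)}D^+,\qquad\eta(x,r)=M(x,r)-D^-(x)+r .
\]
Both are upper semicontinuous in $x$ and nondecreasing in $r$. Let $R_t^*(x)$ be the maximum of $R_t(\gamma)$ over all $\varphi$-geodesics with $\gamma_0=x$. This function is also upper semicontinuous.

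Part (ii) of the next proposition is a variant of the cyclical monotonicity estimate in the proof of \cite[Theorem~4.5]{AR}.

\begin{proposition}\label{prop:cone}
{\rm(i)} We have $R_t^*(x)\le t\,\eta(x,t)$ for all $x\in X$ and $t\in(0,1]$.

{\rm(ii)} Let $\sigma$ be a unit speed geodesic from $z$ to $y\in\partial^c\varphi(z)$. If $0<s\le d(z,y)$, $0\le\theta\le1$ and $d(w,\sigma_s)\le\theta s$, then $D^-(w)\ge d(z,y)-2\theta-2s$.
\end{proposition}

\begin{proof}
(i) Let $\gamma$ be a $\varphi$-geodesic of length $\ell$ starting from $x$, and take $y\in\partial^c\varphi(\gamma_t)$. By \eqref{eq:super} at $\gamma_t$ and the triangle inequality,
\[
 \varphi(x)-\varphi(\gamma_t)\le t\ell\,d(\gamma_t,y)+\tfrac12t^2\ell^2\le t\ell M(x,t)+\tfrac12t^2\ell^2 .
\]
Since $D^-(x)\le\ell\le M(x,t)\le1$, we get $R_t(\gamma)\le t\ell(M(x,t)-\ell)+t^2\ell^2\le t\eta(x,t)$.

(ii) Take $y'\in\partial^c\varphi(w)$ and put $\ell=d(z,y)$, $\ell'=d(w,y')$. Adding \eqref{eq:super} at $z$ and at $w$ gives
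\[
 \ell^2+\ell'^2\le d^2(w,y)+d^2(z,y')\le\bigl(\ell-(1-\theta)s\bigr)^2+\bigl(\ell'+(1+\theta)s\bigr)^2 .
\]
Expanding and dividing by $2s$, we find $\ell-\ell'\le\theta(\ell+\ell')+(1+\theta^2)s\le2\theta+2s$.
\end{proof}

We shall use (ii) to show that a set on which $\eta$ is large misses a thin tube on most scales. The tubes are counted by a Marcinkiewicz integral. The exponential integrability of such integrals is classical \cite{Z}, and we prove it by the duality argument of Fefferman and Stein \cite{FS}.

\begin{proposition}\label{prop:tubes}
Let $r_j=4^{-j}$, let $I$ be a set of positive integers, and let $(\delta_j)_{j\in I}$ be a nonincreasing sequence in $(0,1]$. Then the set $F=\{x:\eta(x,r_j)\ge\delta_j\text{ for all }j\in I\}$ satisfies
\[
 m(F)\le C\exp\Bigl(-c\sum_{j\in I}\delta_j^q\Bigr).
\]
\end{proposition}

\begin{proof}
The set $F$ is closed, and we may assume that it is nonempty. For $j\in I$ let $h_j(w)=(\delta_jr_j/\dist(w,F))^q$ if $\dist(w,F)\ge\delta_jr_j/32$, and $h_j(w)=0$ otherwise. The numbers $\delta_jr_j$ decrease at least by a factor $4$ at each step, so $\sum_jh_j\le2\cdot32^q$. Define
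\[
 H(x)=\sum_{j\in I}\frac1{m(B(x,3r_j))}\int_{B(x,3r_j)}h_j\,dm .
\]
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $\psi\ge0$, Fubini's theorem and \eqref{eq:doubling} give
\[
 \int H\psi\,dm\le C\int\sum_jh_j\,\mathcal M\psi\,dm\le C\int\mathcal M\psi\,dm .
\]
Let $p\ge2$ and let $p'$ be the dual exponent. By the weak $(1,1)$ inequality and interpolation, $\mathcal M$ has norm at most $Cp$ on $L^{p'}(m)$, see \cite[Chapter~2]{H}. Hence $\|H\|_{L^p(m)}\le Cp$ for all $p\ge2$, and summing the exponential series we obtain
\begin{equation}\label{eq:exp}
 \int e^{cH}\,dm\le C .
\end{equation}

Now fix $x\in F$. Call $j\in I$ \emph{good} if $r_j\le\delta_j/8$ and $M(x,r_{j-1})-M(x,r_j)\le\delta_j/4$. Since $q\ge1$ and $M(x,\cdot)$ is monotone with values in $[0,1]$,
\begin{equation}\label{eq:bad}
 \sum_{j\text{ not good}}\delta_j^q\le\sum_{j\text{ not good}}\delta_j\le8\sum_{j\ge1}r_j+4\le7 .
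\end{equation}

Let $j$ be good and write $r=r_j$, $\delta=\delta_j$. Choose $z\in B(x,r)$ and $y\in\partial^c\varphi(z)$ with $d(z,y)=M(x,r)$, and a unit speed geodesic $\sigma$ from $z$ to $y$. Its length is at least $\eta(x,r)-r\ge\delta-r\ge r$. Suppose that $s\in[r/2,r]$ and $d(w,\sigma_s)\le\delta r/16$. Proposition~\ref{prop:cone}(ii) with $\theta=\delta/8$, and the inclusion $B(w,r)\subset B(x,4r)$, give
\[
 D^-(w)\ge M(x,r)-\frac\delta4-2r,\qquad M(w,r)\le M(x,r)+\frac\delta4 .
\]
Thus $\eta(w,r)\le\delta/2+3r<\delta$, and so $w\notin F$. This shows that
\[
 \delta r/16\le\dist(\sigma_s,F)\le2r\qquad\text{for all }s\in[r/2,r].
\]

By the $5r$-covering theorem there are disjoint balls $B_i=B(\sigma_{s_i},\tau_i/2)$, with $s_i\in[r/2,r]$ and $\tau_i=\dist(\sigma_{s_i},F)$, whose fivefold enlargements cover $\sigma([r/2,r])$. As $\sigma$ is a geodesic, $\sum_i5\tau_i\ge r/2$. On $B_i$ we have $h_j\ge(\delta r/(2\tau_i))^q$. Moreover $B_i\subset B(x,3r)\subset B(\sigma_{s_i},5r)$. Therefore \eqref{eq:doubling} yields
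\[
 \frac1{m(B(x,3r))}\int_{B(x,3r)}h_j\,dm\ge C_0^{-1}\sum_i\Bigl(\frac{\delta r}{2\tau_i}\Bigr)^q\Bigl(\frac{\tau_i}{10r}\Bigr)^{q+1}\ge c\,\delta^q .
\]
Summing over the good indices and using \eqref{eq:bad}, we get $H\ge c(\sum_{j\in I}\delta_j^q-7)$ on $F$. The claim follows from \eqref{eq:exp} and Chebyshev's inequality.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $(X,d)$ be a compact geodesic space of diameter $L$, let $m$ be a probability measure which is doubling with exponent $Q\ge2$, and let $\varphi$ be $c$-concave.
\begin{enumerate}[\rm(a)]
\item For $1\le p<\infty$ and $0<t\le1/2$,
\[
 \|R_t^*\|_{L^p(m)}\le C(p,Q,C_0)\,L^2\,t\,|\log t|^{-1/(Q-1)} .
\]
\item For $m$-a.e.\ $x$,
\[
 \limsup_{t\downarrow0}\frac{R_t^*(x)}t\Bigl(\frac{|\log t|}{\log\log|\log t|}\Bigr)^{1/(Q-1)}\le C(Q,C_0)\,L^2 .
\]
\item If $\omega\colon(0,1]\to(0,\infty)$ is nondecreasing and $\int_0^1\omega(t)^{Q-1}\,dt/t=\infty$, then
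\[
 \liminf_{t\downarrow0}\frac{R_t^*(x)}{t\,\omega(t)}=0\qquad\text{for $m$-a.e.\ $x$.}
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We take $L=1$. By Proposition~\ref{prop:cone}(i) it suffices to estimate $\eta(x,t)$ in place of $R_t^*(x)/t$. Proposition~\ref{prop:tubes} with $I=\{j\ge1:r_j\ge t\}$ and $\delta_j=\delta\le1$ gives
\begin{equation}\label{eq:tail}
 m\bigl(\{\eta(\cdot,t)\ge\delta\}\bigr)\le C\exp\bigl(-c\,\delta^q|\log t|\bigr).
\end{equation}
Since $\eta(\cdot,t)\le2$, this holds for all $\delta>0$ after decreasing $c$. Integrating against $p\delta^{p-1}d\delta$ proves (a).

For (b), apply \eqref{eq:tail} with $t=t_i=\exp(-2^i)$ and $\delta=\epsilon_i=(2^{1-i}c^{-1}\log i)^{1/q}$, $i\ge2$. The right-hand side is $Ci^{-2}$. By the Borel--Cantelli lemma, for $m$-a.e.\ $x$, all large $i$ and all $t\in[t_{i+1},t_i]$,
\[
 \eta(x,t)\le\eta(x,t_i)<\epsilon_i\le C\Bigl(\frac{\log\log|\log t|}{|\log t|}\Bigr)^{1/q}.
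\]

In (c) we have $\sum_j\omega(r_j)^q=\infty$. For each integer $N\ge1$, Proposition~\ref{prop:tubes} with $I=\{j\ge N\}$ and $\delta_j=\min\{1,\omega(r_j)/N\}$ gives $m(F)=0$. So for $m$-a.e.\ $x$ and every $N$ there is $j\ge N$ with $\eta(x,r_j)<\omega(r_j)/N$.
\end{proof}

If $\varphi$ is a potential for $\pi$, then $R_t(\gamma)\le R_t^*(\gamma_0)$ for $\pi$-a.e.\ $\gamma$ and all $t$. Hence (a) gives \eqref{eq:rate}, and (b) and (c) hold along $\pi$-a.e.\ geodesic whenever $\mu_0\ll m$.

\section{Lower bounds in Ahlfors regular spaces}

Fix an integer $n\ge2$, put $q=n-1$, and let $\omega\colon(0,1]\to[0,1]$ be nondecreasing with
\begin{equation}\label{eq:omega}
 \int_0^1\omega(t)^{n-1}\,\frac{dt}t\le1 .
\end{equation}
In this section $c,C$ are positive constants depending only on $n$, and $|\cdot|$ is the maximum norm. Extend $\omega$ by the value $\omega(1)$ on $(1,\infty)$, put $\omega(0)=0$, and define
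\[
 g(s)=\frac18\Bigl(\min\{s,1\}+\int_1^2\omega(32s\tau)\,d\tau\Bigr),\qquad G(s)=\int_0^sg(\tau)\,d\tau .
\]
The function $g$ is continuous and nondecreasing, $g(0)=0$, and $0<g\le1/4$ on $(0,\infty)$. So $G$ is a $C^1$ homeomorphism of $[0,\infty)$ and is $\frac14$-Lipschitz. Using \eqref{eq:omega} and $G(t/16)\ge\frac t{32}g(t/32)$, we have
\begin{equation}\label{eq:g}
 \sum_{k\ge0}g(2^{2-k})^q\le C,\qquad G(t/16)\ge2^{-8}t\,\omega(t).
\end{equation}

\subsection{A cube with horns}

We write points of $\R^n$ as $p=(x,w)\in\R\times\R^q$, and points of $\R^n\times\R^q$ as $z=(p,\xi)=(x,w,\xi)$.

We begin with a dyadic network, of the kind used in branched transport \cite{X}. Let $S\subset[0,1)^n$ be a half-open dyadic cube with side $r_S$ and lowest corner $(x_S,w_S)$, and put $o_S=(x_S+2r_S,w_S)$. If $\hat S$ is the parent of $S$, then
\[
 o_{\hat S}-o_S=r_S(i,-e)\qquad\text{with }i\in\{1,2\},\ e\in\{0,1\}^q .
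\]
Join $o_S$ to $o_{\hat S}$ by a segment with displacement $r_S(1,-e)$, followed if $i=2$ by one with displacement $r_S(1,0)$. Continuing through all the ancestors of $S$ we reach the point $(2,0)$. The resulting path is the graph of a $1$-Lipschitz function $\sigma_S\colon[x_S+2r_S,2]\to[0,1]^q$.

For each $S$ with $x_S+2r_S<1$ let $J_S=[x_S+2r_S,\min\{1,x_{\hat S}+2r_{\hat S}\}]$, and define the \emph{horn}
\[
 H_S=\bigl\{(x,\sigma_S(x),\xi):x\in J_S,\ \xi\in[0,G(x-x_S)]^q\bigr\}.
\]
The endpoints of $J_S$ are distinct multiples of $r_S$, so its length is at least $r_S$. On $H_S$ we have
\begin{equation}\label{eq:width}
 |\xi|\le G(x-x_S)\le4r_Sg(4r_S)\le r_S .
\end{equation}
Let $X\subset[0,1]^{n+q}$ be the union of the \emph{base} $[0,1]^n\times\{0\}$ and all the horns. Passing to an ancestor does not increase $x_S$. Hence, for every horn $H_S$,
\begin{equation}\label{eq:forward}
 (x,\sigma_S(x),\xi)\in X\qquad\text{whenever }x\in[x_S+2r_S,1],\ \xi\in[0,G(x-x_S)]^q .
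\end{equation}

Next we define the distance. Call $a(z)=G^{-1}(|\xi|)$ the \emph{age} of $z$. For $b\ge0$ put
\[
 f(z)=1-x-|\xi|,\qquad f_b(z)=1-x-\int_0^{a(z)}\min\{g(s),g(b)\}\,ds,\qquad\ell_b=1+g(b).
\]
Then $f_b(z)\ge f(z)$, with equality if $a(z)\le b$. Also $|f_b(z)-f_b(z')|\le2|z-z'|$. Therefore the distance
\[
 d_0(z,z')=\max\Bigl\{|z-z'|,\ \sup_{b\ge0}\frac{|f_b(z)-f_b(z')|}{\ell_b}\Bigr\}
\]
lies between $|z-z'|$ and $2|z-z'|$. Let $d$ be the length distance induced on $X$ by $d_0$. Since $d\ge d_0$, each $f_b$ is $\ell_b$-Lipschitz for $d$. Finally, let $m$ be the restriction to $X$ of the Euclidean Hausdorff measure $\HH^n$, divided by its total mass.

\begin{proposition}\label{prop:space}
The space $(X,d)$ is compact and geodesic, and $1\le\diam X\le6$. Moreover $1\le\HH^n(X)\le C$, and $m$ is Ahlfors $n$-regular with constant $C$.
\end{proposition}

\begin{proof}
Shrinking $\xi$ to $0$ and then moving in the base, we see that
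\begin{equation}\label{eq:tobase}
 d\bigl((p,\xi),(p',0)\bigr)\le2|\xi|+2|p-p'| .
\end{equation}
Together with $d(z,z')\ge|z-z'|$, this gives the diameter bounds. Two points of one horn with $x\le x'$ can be joined within the horn by first increasing $x$ and then changing $\xi$. So $d(z,z')\le4|z-z'|$ on each horn, and each horn is $d$-compact. If a sequence in $X$ has only finitely many terms in each horn, then $\xi\to0$ along it by \eqref{eq:width}, and by \eqref{eq:tobase} a subsequence converges to a point of the base. Thus $(X,d)$ is a compact length space, hence geodesic, and its topology is the Euclidean one.

For the upper bound on the measure, let $U$ be a maximum norm ball of radius $r\le1$, and choose $k_0$ with $2^{-k_0}\le r<2^{1-k_0}$. Let $\mathscr A_k$ be the family of lines in $\R^n$ which pass through a point of $2^{-k}\Z^n$ and have one of the directions $(1,-e)$, $e\in\{0,1\}^q$. These families increase with $k$. The horns with $r_S=2^{-k}$ lie in the union of the $n$-planes $\Lambda\times\R^q$, $\Lambda\in\mathscr A_k$, and on each such plane $\HH^n$ is comparable to $dx\,d\xi$. A line of $\mathscr A_k$ is determined by its direction and by its intersection with $\{x=0\}$, which is a lattice point. Hence, for $k\ge k_0$, at most $C(2^kr)^q$ of these planes meet $U$.

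It follows that the base and the horns with $r_S\ge2^{-k_0}$ together contribute at most $Cr^n$ to $\HH^n(X\cap U)$. By \eqref{eq:width} and \eqref{eq:g}, the other horns contribute at most
\[
 C\sum_{k>k_0}(2^kr)^q\,r\,\bigl(2^{-k}g(2^{2-k})\bigr)^q\le Cr^n .
\]
Each $d$-ball lies in the maximum norm ball with the same centre and radius, so the upper bound follows. The case $r=1$ gives $\HH^n(X)\le C$, and the base has measure $1$.

For the lower bound we show that $\HH^n(B(z,4r))\ge cr^n$ for $z=(x,w,\xi)\in X$ and $r\le1$. If $|\xi|\le r$, this follows from \eqref{eq:tobase}. Otherwise $z$ lies in a horn $H_S$, and $r<G(x-x_S)\le r_S$. Consider the points $(x',\sigma_S(x'),\xi')$ with
\[
 x'\in J_S,\quad|x'-x|\le r,\qquad\xi'\in[0,G(x-x_S)-r/4]^q,\quad|\xi'-\xi|\le r .
\]
Since $G$ is $\frac14$-Lipschitz, each is reached from $z$ within $H_S$ by changing first $\xi$ and then $x$. So they belong to $B(z,4r)$. They form a set of measure at least $r(3r/4)^q$.
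\end{proof}

\subsection{Transport along the horns}

We send the mass of the base into the network and let it climb the horns as it travels.

\begin{theorem}\label{thm:lower}
Let $n\ge2$ be an integer and let $\omega\colon(0,1]\to[0,1]$ be nondecreasing and satisfy \eqref{eq:omega}. There exist a compact geodesic space $(X,d)$ with $1\le\diam X\le6$, an Ahlfors $n$-regular probability measure $m$ with constant $C(n)$, and an admissible pair $(\pi,\varphi)$, such that
\begin{equation}\label{eq:lower}
 \pi\bigl(\{\gamma:R_t(\gamma)\ge2^{-12}t\,\omega(t)\text{ for all }t\in(0,1]\}\bigr)\ge c(n)>0 .
\end{equation}
Moreover $\mu_0=m$, the plan is induced by a map, and $\mu_t\ll m$ for all $t\in[0,1]$.
\end{theorem}

\begin{proof}
We use the space of Proposition~\ref{prop:space} and the function $\varphi=\frac18(f^+)^2$. Consider a curve in $X$ of the form
\begin{equation}\label{eq:curves}
 s\mapsto\bigl(x_0+s,\ \sigma(s),\ G(a_0+\lambda s)\theta\bigr),
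\end{equation}
where $\sigma$ is $1$-Lipschitz, $0\le\lambda\le1$ and $|\theta|=1$. Along it the age grows at rate $\lambda$, so each $f_b$ is an $\ell_b$-Lipschitz function of $s$. Hence the curve is $1$-Lipschitz for $d_0$, and so for $d$. As $d(z,z')\ge|x-x'|$, it is a unit speed geodesic.

We assign such a curve $\Gamma_z\colon[0,1-x]\to X$, starting from $z$, to almost every $z=(x,w,\xi)$. If $\xi\ne0$, let $H_S$ be the first horn containing $z$ in a fixed enumeration, and put
\begin{equation}\label{eq:hornray}
 \Gamma_z(s)=\Bigl(x+s,\ \sigma_S(x+s),\ G(a(z)+s)\frac\xi{|\xi|}\Bigr).
\end{equation}
This curve stays in $X$ by \eqref{eq:forward}, because $a(z)\le x-x_S$.

Suppose instead that $\xi=0$ and $p=(x,w)\in[0,1)^n$. As $S\ni p$ shrinks, the functions $\sigma_S$ extend one another and $o_S\to p$. They therefore define a $1$-Lipschitz function $\sigma_p$ on $[x,2]$ with $\sigma_p(x)=w$. Let $\zeta=\frac12(w+(1,\dots,1))$, so that $\frac12\le|\zeta|\le1$, and put
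\begin{equation}\label{eq:baseray}
 \Gamma_z(s)=\Bigl(x+s,\ \sigma_p(x+s),\ G(|\zeta|s)\frac\zeta{|\zeta|}\Bigr).
\end{equation}
For $s>0$ this point belongs to $X$ by \eqref{eq:forward}, applied to a sufficiently small $S\ni p$, because $x_S\le x$.

The curve $\Gamma_z$ is now defined on a dense Borel set of full measure. In both cases, with $b=a(z)$,
\[
 f_b(\Gamma_z(s))=f(z)-\ell_bs ;
\]
for base points this holds because $f_0=1-x$ and $\ell_0=1$. Put
\[
 D(z)=\tfrac14\ell_{a(z)}f^+(z)\le1-x,\qquad\gamma^z_t=\Gamma_z(tD(z)).
\]
Proposition~\ref{prop:potential}, with $\tilde f=f_{a(z)}$, shows that $\varphi$ is $c$-concave and that every $\gamma^z$ is a $\varphi$-geodesic. Let $\pi$ be the image of $m$ under the Borel map $z\mapsto\gamma^z$. Then $\pi$ is optimal, $\varphi$ is a potential for it, and $\mu_0=m$.

We next compute the slope. For $m$-a.e.\ $z$ with $\xi\ne0$, the coordinate $x$ is interior to $J_S$. Then \eqref{eq:hornray} also defines points of $H_S$ for small negative $s$, and $f(\Gamma_z(-s))=f(z)+\ell_{a(z)}s+o(s)$. At a base point with $x>0$ the same expansion holds along $s\mapsto(x-s,w,0)$. Both curves are reversals of curves of the form \eqref{eq:curves}, so they are unit speed geodesics, and along them $\varphi$ has initial derivative $D(z)$. Together with \eqref{eq:slopes} this gives
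\begin{equation}\label{eq:slopeD}
 |\nabla_g^+\varphi|(z)=|\nabla^+\varphi|(z)=D(z)=d(\gamma^z_0,\gamma^z_1)\qquad\text{for $m$-a.e.\ $z$.}
\end{equation}

Now we prove that $\mu_t\ll m$ for $t\in(0,1]$. Every $\gamma^z_t$ has nonzero $\xi$-component. The part of an $m$-null set lying in the horns projects to a Lebesgue null set in the variables $(x,\xi)$. So, if $P(z)$ denotes the $(x,\xi)$-component of $\gamma^z_t$, it suffices to show that preimages under $P$ of Lebesgue null sets are $m$-null.

On the base $D=(1-x)/4$, and $P$ is the composition of the maps
\[
 (x,w)\mapsto(x+tD,\ tD\zeta)\qquad\text{and}\qquad(x,v)\mapsto\bigl(x,\ G(|v|)v/|v|\bigr).
\]
The first is a diffeomorphism of $(0,1)^n$ onto its image, and the second is injective and locally bi-Lipschitz for $v\ne0$. This settles the case of the base.

On a horn we use the coordinates $x$, $\beta=x-a(z)$ and $\theta=\xi/|\xi|$, which are locally bi-Lipschitz for $\xi\ne0$. In these coordinates $P$ fixes $\beta$ and $\theta$, and sends $x$ to
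\[
 x+\frac t4\bigl(1+g(x-\beta)\bigr)\bigl(1-x-G(x-\beta)\bigr)^+ .
\]
The first bracket is nondecreasing in $x$, with values in $[1,\frac54]$. The second is nonnegative and $\frac54$-Lipschitz. So for $x<x'$ the images differ by at least $(1-\frac{25}{64})(x'-x)$, and the claim follows from Fubini's theorem. The pair $(\pi,\varphi)$ is therefore admissible.

Finally, let $z$ be a base point with $h:=1-x\ge1/2$. These points have measure at least $c$. We have $D(z)=h/4$ and $f(\gamma^z_t)=h-th/4-u$, where $u=G(|\zeta|th/4)$ satisfies $G(t/16)\le u\le h/4$. By \eqref{eq:computation} and \eqref{eq:g},
\[
 R_t(\gamma^z)\ge\frac1{16}G(t/16)\ge2^{-12}t\,\omega(t)\qquad\text{for all }t\in(0,1].\qedhere
\]
\end{proof}

In the next statement an \emph{example} means a compact geodesic space with an Ahlfors $n$-regular probability measure $m$ and an admissible pair with $\mu_0=m$.

\begin{corollary}\label{cor:sharp}
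Let $n\ge2$ be an integer.
\begin{enumerate}[\rm(i)]
\item Let $\omega\colon(0,1]\to(0,\infty)$ be nondecreasing. There is an example in which $\liminf_{t\downarrow0}R_t/(t\,\omega(t))>0$ on a set of positive $\pi$-measure if and only if $\int_0^1\omega(t)^{n-1}\,dt/t<\infty$.
\item For each $t\in(0,1/e]$ there is an example, with diameter in $[1,6]$ and regularity constant $C(n)$, in which $\|R_t\|_{L^1(\pi)}\ge c(n)\,t\,|\log t|^{-1/(n-1)}$.
\item Let $\vartheta(t)>0$ tend to $0$ as $t\downarrow0$. There are an example and a sequence $t_i\downarrow0$ such that, on a set of positive $\pi$-measure,
\[
 R_{t_i}\ge i\,\vartheta(t_i)\,t_i\,|\log t_i|^{-1/(n-1)}\qquad\text{for all }i\ge1 .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem~\ref{thm:upper}(c) and from Theorem~\ref{thm:lower}, applied to a small multiple of $\omega$. For (ii), apply Theorem~\ref{thm:lower} to $\omega_t=|\log t|^{-1/q}\mathbf 1_{[t,1]}$. For (iii), choose $t_i\downarrow0$ with $t_i\le1/e$ and $i\,\vartheta(t_i)\le2^{-12-i}$, and apply it to $\sup_i2^{-i}\omega_{t_i}$. This function satisfies \eqref{eq:omega} because $\sum_{i\ge1}2^{-iq}\le1$.
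\end{proof}

In particular, in compact Ahlfors $n$-regular geodesic spaces the $o(t)$ of \cite[Theorem~4.5]{AR} can be replaced by $O(t|\log t|^{-\alpha})$ for every $\alpha<1/(n-1)$, and in general for no $\alpha>1/(n-1)$.

\begin{remark}
If one gives up $\mu_t\ll m$, then \eqref{eq:lower} can be made to hold for \emph{every} optimal geodesic plan between the two marginals. Replace $\zeta$ by $\zeta/|\zeta|$ in \eqref{eq:baseray}. This affects only the proof of absolute continuity, and now both $x$ and the age increase by $D(z)$ along each $\gamma^z$.

Let $\pi'\in\GeoOpt(m,\mu_1)$. By \eqref{eq:slopes}, \eqref{eq:slopeD} and the equality of costs, $\pi'$-a.e.\ $\gamma$ has length $D(\gamma_0)$. The mean increments of $x$ and of the age are fixed by the marginals, so both equal $\int D\,dm$. Hence $x$ grows at unit rate, in arc length, along $\pi'$-a.e.\ geodesic. The Lipschitz bound for $f_b$ then shows that the ages $a,a'$ at arc lengths $s<s'$ satisfy $\int_a^{a'}\min\{g/g(b),1\}\le s'-s$. Letting $b\downarrow0$, we see that the age grows at rate at most one, and therefore exactly one. Since $\varphi$ depends only on $x$ and the age, $R_t(\gamma)=R_t(\gamma^{\gamma_0})$ for all $t$ and $\pi'$-a.e.\ $\gamma$.
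\end{remark}

Our spaces are branching. Also, the entropy of $\mu_t$ in Theorem~\ref{thm:lower} is unbounded as $t\downarrow0$, since the mass of the base moves into $\{0<|\xi|\le G(t)\}$. Both features are allowed in \cite[Theorem~4.5]{AR}, but we have not settled the following points.

\begin{question}
Is the factor $\log\log|\log t|$ in Theorem~\ref{thm:upper}(b) necessary? Is the exponent $1/(Q-1)$ still optimal for non-integer $Q>2$, in non-branching spaces, or under an entropy bound?
\end{question}

\section{Non-doubling measures}

Without doubling, we rely on the concavity of the Hopf--Lax formula in the reciprocal of time. The time dependence of this formula is studied in \cite[Section~3]{AGS} and \cite[Section~3]{CM}. Here it yields a Dini estimate for the remainder.

\begin{theorem}\label{thm:compression}
Let $(X,d)$ be a complete separable geodesic space of finite diameter $L$, let $m$ be any Borel probability measure on $X$, and let $\varphi$ be a Kantorovich potential for $\pi$. Suppose that $\mu_t\le\kappa m$ for all $t\in(0,\bar s)$, where $0<\bar s\le1$ and $\kappa<\infty$. Then
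\[
 \int_{\Geo(X)}\int_0^{\bar s}R_t(\gamma)\,\frac{dt}{t^2}\,d\pi(\gamma)\le\frac{\kappa L^2}2 ,
\]
and $R_t(\gamma)=o(t)$ for $\pi$-a.e.\ $\gamma$.
\end{theorem}

\begin{proof}
For $z\in X$ and $\tau\ge0$ put
\[
 \Phi_z(\tau)=\inf_{y\in X}\Bigl\{\frac{1+\tau}2d^2(z,y)-\varphi^c(y)\Bigr\}-\varphi(z).
\]
This function is jointly continuous, concave in $\tau$, and satisfies $0\le\Phi_z(\tau)\le\tau L^2/2$. Hence $\Psi_z(\tau)=\Phi_z(\tau)/\tau$ is nonincreasing, with values in $[0,L^2/2]$. Primes will denote right derivatives in $\tau$.

Let $\gamma$ be a $\varphi$-geodesic, $t\in(0,1)$, $z=\gamma_t$ and $\tau=t/(1-t)$. For every $y$ we have $d^2(\gamma_0,y)\le d^2(\gamma_0,z)/t+d^2(z,y)/(1-t)$, and so
\[
 \frac{1+\tau}2d^2(z,y)-\varphi^c(y)\ge\varphi(\gamma_0)-\frac{d^2(\gamma_0,z)}{2t},
\]
with equality for $y=\gamma_1$. The infimum defining $\Phi_z(\tau)$ is thus attained at $\gamma_1$. It follows that $\Phi_z'(\tau)\le\frac12d^2(z,\gamma_1)$ and, by \eqref{eq:gap}, that
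\[
 R_t(\gamma)=\Phi_z(\tau)-\frac\tau2d^2(z,\gamma_1)\le\Phi_z(\tau)-\tau\Phi_z'(\tau)=-\tau^2\Psi_z'(\tau).
\]
The right-hand side depends on $\gamma$ only through $z=\gamma_t$. Since $dt/t^2=d\tau/\tau^2$, we obtain
\[
 \int_0^{\bar s}\int R_t\,d\pi\,\frac{dt}{t^2}\le\kappa\int_X\int_0^\infty-\Psi_z'(\tau)\,d\tau\,dm(z)\le\frac{\kappa L^2}2 .
\]

The function $t\mapsto R_t(\gamma)$ is $2L^2$-Lipschitz. So if $R_t(\gamma)\ge\epsilon L^2t$ with $0<\epsilon\le1$, then $R_s(\gamma)\ge\epsilon L^2t/2$ for $s\in[t-\epsilon t/4,t]$, and $\int_0^tR_s(\gamma)s^{-2}ds\ge\epsilon^2L^2/8$. When the integral converges, this cannot happen for arbitrarily small $t$.
\end{proof}

Recall that $(X,d,m)$ is a \emph{strong $CD(K,\infty)$ space} if the entropy $\rho m\mapsto\int\rho\log\rho\,dm$ is $K$-convex along every Wasserstein geodesic whose endpoints have finite entropy. This class contains the $RCD(K,\infty)$ spaces \cite{AGSb}.

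\begin{corollary}
Let $(X,d,m)$ be a bounded geodesic strong $CD(K,\infty)$ space, let $\mu,\nu\ll m$, and let $\varphi$ be a Kantorovich potential for $\pi\in\GeoOpt(\mu,\nu)$. Then $R_t(\gamma)=o(t)$ for $\pi$-a.e.\ $\gamma$.
\end{corollary}

\begin{proof}
We recall the density bound of Rajala \cite{R}. Let $\pi^N$ be the restriction of $\pi$ to the geodesics for which the densities of $\mu$ at $\gamma_0$ and of $\nu$ at $\gamma_1$ are at most $N$. Suppose that $A$ is Borel and $\alpha=\pi^N(\{\gamma_t\in A\})>0$. The normalized restriction of $\pi^N$ to $\{\gamma_t\in A\}$ is optimal. Its endpoint entropies are at most $\log(N/\alpha)$, and by Jensen's inequality its entropy at time $t$ is at least $-\log m(A)$. Hence $K$-convexity gives $\alpha\le Ne^{|K|L^2/8}m(A)$. Apply Theorem~\ref{thm:compression} to the normalization of $\pi^N$ and let $N\to\infty$.
\end{proof}

The last example shows that no integral bound can replace the uniform bound in Theorem~\ref{thm:compression}. The choice $\Theta=\log^+$ covers the entropy.

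\begin{example}\label{ex:square}
Let $\Theta\colon[0,\infty)\to[0,\infty)$ be nondecreasing, and let $X=[0,1]^2$ with the maximum norm. There are a probability measure $m$ with full support and an admissible pair $(\pi,\varphi)$ with
\[
 \mu_t=\rho_tm\quad\text{for }0\le t\le\tfrac12,\qquad\sup_{0\le t\le1/2}\int\rho_t\,\Theta(\rho_t)\,dm<\infty,
\]
such that $t\mapsto\varphi(\gamma_t)$ is not differentiable at $0$ for a set of geodesics of positive $\pi$-measure.

Put $r_k=2^{-k}$, and split $\{2,3,\dots\}$ into consecutive nonempty finite blocks $K_1,K_2,\dots$ of sizes $N_j\ge\Theta(99\cdot2^j)$. Let $\lambda$ be the length measure on $[0,1]\times\{0\}$, let $\LL^2$ be the Lebesgue measure on $X$, and let $\lambda_k$ be the uniform probability on $[0,1]\times[0,r_k]$. The probability measures
\[
 m=\frac13\Bigl(\lambda+\LL^2+\sum_{j\ge1}\frac{2^{-j}}{N_j}\sum_{k\in K_j}\lambda_k\Bigr),\qquad\mu_0=\frac12(\lambda+\LL^2)
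\]
are mutually absolutely continuous.

Choose $k_j\in K_j$, $j\ge1$, and $\theta\in[0,1/4]$ at random, uniformly and independently. Put
\[
 \beta(t)=\tfrac18\bigl(\dist(t,\{r_{k_j},2r_{k_j}\})-\theta r_{k_j}\bigr)^+\qquad\text{for }t\in[r_{k_j},2r_{k_j}],\ j\ge1,
\]
and $\beta=0$ elsewhere. This function is $\frac18$-Lipschitz. Independently, choose a point $(h,u)$ with law $\mu_0$, and let $\pi$ be the law of the geodesic
\[
 \gamma_t=\begin{cases}
 (h,u)+\frac t2(h-u)^+(-1,1)&\text{if }u>0,\\
 (h-th/4,\ 0)&\text{if }u=0,\ h<1/2,\\
 (h-th/4,\ \beta(t))&\text{if }u=0,\ h\ge1/2.
 \end{cases}
\]
Let $f=h-u$ and $\varphi=\frac18(f^+)^2$. Proposition~\ref{prop:potential} applies with $\tilde f=f$ and $\ell=2$ when $u>0$, and with $\tilde f=h$ and $\ell=1$ when $u=0$. So $\varphi$ is a potential for $\pi$. Testing with segments in the directions $(1,-1)$ and $(1,0)$, respectively, and using \eqref{eq:slopes}, we get $|\nabla_g^+\varphi|(\gamma_0)=d(\gamma_0,\gamma_1)$ for $\pi$-a.e.\ $\gamma$.

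To estimate the densities, let $t\in[r_k,2r_k]$ with $k\in K_j$. On $\{u>0\}$ the map $\gamma_0\mapsto\gamma_t$ is injective, with Jacobian at least $1-t\ge1/2$. The law of $\beta(t)$, restricted to $(0,\infty)$, is carried by $(0,r_k]$ and has density at most $32/(N_jr_k)$. Hence
\[
 \mu_t\le\lambda+\LL^2+\frac{32}{N_j}\lambda_k\le3m+\frac{32}{N_j}\lambda_k\le99\cdot2^jm .
\]
In particular the pair is admissible. For $A=\{\rho_t>6\}$ we have $3m(A)\le\mu_t(A)/2$, so the middle bound gives $\mu_t(A)\le64/N_j$. Therefore
\[
 \int\Theta(\rho_t)\,d\mu_t\le\Theta(6)+\frac{64}{N_j}\Theta(99\cdot2^j)\le\Theta(6)+64 .
\]
The same bound holds at $t=0$, since $\rho_0\le3/2$.

Finally, consider the geodesics with $u=0$ and $h\ge1/2$, which have measure $1/4$. We have $\beta(r_k)=0$ for all $k$, while $\beta(t)\ge t/48$ at $t=\frac32r_{k_j}$. By \eqref{eq:computation}, applied with $\beta(t)$ in place of $u$, the quotient $R_t(\gamma)/t$ tends to $0$ along the first sequence and is at least $1/768$ along the second.
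\end{example}

\begin{thebibliography}{99}

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Calculus and heat flow in metric measure spaces and applications to spaces with Ricci bounds from below}, Invent. Math. \textbf{195} (2014), 289--391.

\bibitem{AGSb} L.~Ambrosio, N.~Gigli and G.~Savar\'e, \emph{Metric measure spaces with Riemannian Ricci curvature bounded from below}, Duke Math. J. \textbf{163} (2014), 1405--1490.

\bibitem{AR} L.~Ambrosio and T.~Rajala, \emph{Slopes of Kantorovich potentials and existence of optimal transport maps in metric measure spaces}, Ann. Mat. Pura Appl. \textbf{193} (2014), 71--87. Numbering as in arXiv:1111.5119.

\bibitem{B} Y.~Brenier, \emph{Polar factorization and monotone rearrangement of vector-valued functions}, Comm. Pure Appl. Math. \textbf{44} (1991), 375--417.

\bibitem{C} F.~Cavalletti, \emph{Decomposition of geodesics in the Wasserstein space and the globalization problem}, Geom. Funct. Anal. \textbf{24} (2014), 493--551.

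\bibitem{CM} F.~Cavalletti and E.~Milman, \emph{The globalization theorem for the curvature-dimension condition}, Invent. Math. \textbf{226} (2021), 1--137.

\bibitem{CMS} D.~Cordero-Erausquin, R.~J. McCann and M.~Schmuckenschl\"ager, \emph{A Riemannian interpolation inequality \`a la Borell, Brascamp and Lieb}, Invent. Math. \textbf{146} (2001), 219--257.

\bibitem{FS} C.~Fefferman and E.~M. Stein, \emph{Some maximal inequalities}, Amer. J. Math. \textbf{93} (1971), 107--115.

\bibitem{H} J.~Heinonen, \emph{Lectures on analysis on metric spaces}, Springer, 2001.

\bibitem{M} R.~J. McCann, \emph{Polar factorization of maps on Riemannian manifolds}, Geom. Funct. Anal. \textbf{11} (2001), 589--608.

\bibitem{R} T.~Rajala, \emph{Local Poincar\'e inequalities from stable curvature conditions on metric spaces}, Calc. Var. Partial Differential Equations \textbf{44} (2012), 477--494.

\bibitem{V} C.~Villani, \emph{Optimal transport. Old and new}, Springer, 2009.

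\bibitem{X} Q.~Xia, \emph{Optimal paths related to transport problems}, Commun. Contemp. Math. \textbf{5} (2003), 251--279.

\bibitem{Z} A.~Zygmund, \emph{On certain lemmas of Marcinkiewicz and Carleson}, J. Approx. Theory \textbf{2} (1969), 249--257.

\end{thebibliography}

\end{document}
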